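# Percentile Criteria with Pure Best and Worst Policies: A Classification up to Ties

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Definitions

In a finite Markov Decision Process (MDP) the long-run average reward $R$ is a random variable, and its expectation says little about the risk of a poor outcome. Filar, Krass and Ross [5] therefore proposed to fix a target level $k$ and to maximize the probability, or *percentile*, of the event $\{R\ge k\}$. They proved that a pure (deterministic and stationary) policy is always optimal. They also proved that in a communicating MDP the new criterion reduces to the classical one. This raises the question of what else can be put in the place of $R$ without losing pure policies.

We study this question for events that depend on a stream of outputs from a finite alphabet and ignore its initial segments. We require that their probability be both maximized and minimized by pure policies in every finite MDP with possibly random outputs. No numerical rewards, monotonicity or continuity are assumed.

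It turns out that numerical rewards are forced. Either the event has the same probability under all irreducible chains that can emit every word, or it determines weights on the alphabet. In the latter case the event is decided, on every irreducible chain, by the sign of a long-run *average* or a long-run *exponential* score of these weights, whenever that score is nonzero (Theorem 1). A similar alternative holds on each fixed transition graph for almost all transition probabilities, and for policies with a fixed finite memory (Theorem 2 and its Corollaries). Conversely, every such score occurs (Theorem 3). In particular, the risk-sensitive criterion of Howard and Matheson [11] can be read from a single sample path in such a way that its percentile problem has pure solutions. We do not classify the ways of breaking ties when the score is zero. Under natural conditions on real rewards, ties cause no loss and the classification is exact (Corollary 4).

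The closest earlier work gives conditions for the optimality of pure policies, rather than a list of the criteria that meet them. Gimbert [7] and Gimbert and Kelmendi [8] proved that a "submixing" condition is sufficient. Gimbert and Zielonka [9], for deterministic games, and Bouyer, Oualhadj, Randour and Vandenhove [1], for stochastic ones, gave characterizations by abstract monotony and selectivity properties. The two-sided requirement is the one that governs stochastic games of perfect information [10].

Explicit lists are known in other settings: parity conditions on infinite graphs [3], weighted averages [2], continuous payoffs, which must be of discounted type in MDPs [14], and continuous functionals of a finite-horizon return that admit dynamic programming [15]. We know of no such list for long-run events in finite MDPs. Our analysis combines a comparison of prefixes, in the spirit of [9], with the arguments of von Neumann–Morgenstern and Keeney [13] from utility theory and of Hölder for ordered groups. The resulting family of scores also appears, under different hypotheses, in [6] and [16].

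We now fix the notation. An MDP has a finite state space $S$, finite action sets $A(s)$ and a finite alphabet $C$ of *outputs*. If action $a$ is chosen in state $s$, then with probability $p(c,t\mid s,a)$ the output $c$ is emitted and the next state is $t$. This is slightly more general than the model of [5], where the state and action determine the output, and our proofs use the extra generality. A policy $\pi$ may randomize and may depend on the whole history. It is *pure* if its action is a function of the current state.

A *target event* is a Borel set $W\subseteq C^\infty$ of output streams such that deleting the first letter of a stream does not affect membership in $W$. We call $W$ *positional* if, in every MDP and from every initial state, both $\sup_\pi P_\pi(W)$ and $\inf_\pi P_\pi(W)$ are attained by pure policies.

A *source* is an MDP with one action per state whose Markov chain is irreducible. It is *full* if every finite word is the output of one of its paths. A *pure class* of an MDP is a recurrent class of a pure policy, regarded as a source. In a source the probability of $W$ is a harmonic function of the initial state, hence constant, and it equals 0 or 1 by Lévy's zero-one law. Accordingly the source *loses* or *wins*, and we call this its *verdict*.

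## 2. Problems Relating to Positional Target Events

Let $\theta:C\to\mathbb R$ and $\chi:C\to[0,\infty)$. We attach three *scores* to a source $M$.

* $\mathrm{Av}_\theta(M)$ is the stationary mean of $\theta$.
* $\mathrm{Ex}_\chi(M)$ is the logarithm, possibly $-\infty$, of the spectral radius of
$$Q(s,t)=\sum_c p(c,t\mid s)\chi(c).\tag{2.1}$$
* $\mathrm{Cy}_\theta(M)$ is the largest mean of $\theta$ along a cycle of $M$.

For $\chi=e^{\gamma r}$, the number $\mathrm{Ex}_\chi/\gamma$ is the criterion of [11] for the reward $r$. We say that $W$ *obeys* a score $T$ on $M$ if $M$ wins when $T(M)>0$ and loses when $T(M)<0$. The case $T(M)=0$ is a *tie*.

**Problem 1.** Describe the verdicts of an arbitrary positional event.

**Problem 2.** Do the same when the outputs are confined to a given graph, or when the controller is allowed a fixed finite memory.

**Problem 3.** Determine which scores are obeyed by positional events.

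**Remark 1** For Problems 1 and 2 we need only the following consequence of positionality.

> **(P)** If all pure classes of an MDP have the same verdict, then this is also the verdict of every source whose output law can be produced by a policy of that MDP.

Let $F$ be a bounded, Borel, shift-invariant payoff whose *expectation* is always maximized and minimized by pure policies. Since $F$ is almost surely constant on each source, every event $\{F\ge k\}$ has property (P). Thus Theorems 1 and 2 also apply to the level sets of such payoffs.

## 3. Preliminaries

Let $G$ be a finite strongly connected directed graph, with loops and parallel edges allowed, whose edge set is $C$. In a *$G$-MDP* each state lies over a vertex, and each transition emits an edge joining the corresponding vertices. A $G$-source is *full* if it can emit every finite walk of $G$. When $G$ has one vertex, these are the notions of Section 1.

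Throughout this section $W$ has property (P) for $G$-MDPs. So does its complement, and therefore each statement has a *dual* with all signs reversed.

A *lottery* from vertex $v$ to vertex $v'$ is the law of a walk from $v$ to $v'$ emitted by a finite Markov chain up to its almost sure absorption. Steps of the chain may be silent. A lottery with $v=v'$ is a *loop*. Walks are identified with point masses, and $\mathbf 1$ denotes the empty walk. Lotteries are closed under mixtures, independent concatenations $\mu\nu$, and, for loops, *geometric powers*
$$\mu^{[p]}=\sum_{n\ge0}(1-p)p^n\mu^n,\qquad 0\le p<1.$$
Conditioning the chain not to follow any of finitely many given paths also yields a lottery.

Every lottery is built from edges and empty walks by these three operations. This is seen by the usual *state elimination*, in which each transition carries a probability and a lottery. To remove a state, mix its self-transitions into one, say $(p,\mu)$. Then replace each pair consisting of an incoming transition $(p',\nu)$ and an outgoing transition $(p'',\nu')$ by
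$$\Big(\frac{p'p''}{1-p},\ \nu\mu^{[p]}\nu'\Big).\tag{3.1}$$

If $\mu\ne\mathbf 1$ is a loop, the concatenation of independent samples of $\mu$ is the output of a $G$-source. To obtain it, condition $\mu$ to be nonempty, remove silent steps, and identify a fresh initial state with the absorbing state. Put $\operatorname{sgn}\mu=+1$ if this source wins and $-1$ if it loses, and put $\operatorname{sgn}\mathbf 1=0$. The verdict of any source is the sign of the loop emitted between two successive visits to a state.

Streams that agree up to a prefix have the same verdict. Hence
$$\operatorname{sgn}(\mu\nu)=\operatorname{sgn}(\nu\mu),\qquad \operatorname{sgn}\big(p\mu+(1-p)\nu\big)=\operatorname{sgn}(\mu^{[p]}\nu),\tag{3.2}$$
and $p\mu+(1-p)\mathbf 1$ has the sign of $\mu$ for $p>0$.

Now join the sources of two loops at their initial states, and let the controller choose between them there. These two sources are the only pure classes, while policies can produce the stream of their product or of any mixture. By (P),
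$$\text{the loops of sign}\ge0\text{ are closed under products and mixtures, as are those of sign}\le0.\tag{3.3}$$

For lotteries from $v$ to $v'$, write $\mu\succeq\nu$ if $\operatorname{sgn}(\mu\sigma)\ge\operatorname{sgn}(\nu\sigma)$ for every lottery $\sigma$ from $v'$ to $v$. Write $\succ$ for the strict part of this preorder.

**Lemma 1**

*(a) Any two lotteries with the same endpoints are comparable.*

*(b) Products, mixtures and geometric powers are monotone in each lottery.*

*(c) A loop is $\succ\mathbf 1$ if its sign is $+1$, and $\prec\mathbf 1$ if its sign is $-1$.*

*(d) If loops $\mu,\eta$ satisfy $p\mu\eta+(1-p)\mathbf 1\prec\eta$ with $p<1$, then $\mu^{[p]}\preceq\eta$.*

*Proof*: (a) Suppose that $\operatorname{sgn}(\mu\sigma)>\operatorname{sgn}(\nu\sigma)$ and $\operatorname{sgn}(\nu\tau)>\operatorname{sgn}(\mu\tau)$. By (3.2) and (3.3), the loop $(\mu\sigma)(\nu\tau)$ has sign $\ge0$, while its rotation $(\sigma\nu)(\tau\mu)$ has sign $\le0$. So all four lotteries are empty, which contradicts the strict inequalities.

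(b) Products are handled by rotation. For mixtures with $p>0$, (3.2) gives
$$\operatorname{sgn}\big((p\mu+(1-p)\rho)\sigma\big)=\operatorname{sgn}\big(\mu\sigma(\rho\sigma)^{[1-p]}\big),$$
which is monotone in $\mu$. Geometric powers reduce to mixtures by (3.2).

(c) This follows from (3.3), since only $\mathbf 1$ has sign 0.

(d) Otherwise some $\sigma$ has $\operatorname{sgn}(\mu^{[p]}\sigma)\ge0\ge\operatorname{sgn}(\eta\sigma)$. Then $p\mu+(1-p)\sigma\succeq\mathbf 1\succeq\sigma\eta$, which gives the contradiction
$$\eta\preceq p\mu\eta+(1-p)\sigma\eta\preceq p\mu\eta+(1-p)\mathbf 1\prec\eta.\qquad\square$$

Let $g\succeq\mathbf 1\succ b$ be loops at a vertex $o$. The sign of $pg+(1-p)b$ is nondecreasing in $p$. Thus there is a *threshold* $p^*\in[0,1]$ below which it is $-1$ and above which it is $+1$. Call $b$ a *floor* if every loop at $o$ is $\succeq$ some loop built from $b$ and $\mathbf 1$. The dual notion is a *ceiling*.

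**Lemma 2** *Suppose that $p^*=0$. Then $\delta g+(1-\delta)\rho\succ\mathbf 1$ for all $\delta\in(0,1]$ and all $\rho$ built from $b$ and $\mathbf 1$. If $b$ is a floor, every source with a closed path whose output is $\succeq g$ wins.*

*Proof*: The set $\mathcal N$ of loops $\rho$ satisfying the inequality for all $\delta$ is upward closed and contains $b$ and $\mathbf 1$. Given $\rho,\rho'\in\mathcal N$, let $\sigma$ be the least of $\rho,\rho',\mathbf 1$. Mixtures of $\rho,\rho'$ are $\succeq\sigma$, and $\rho\rho'\succeq\sigma^2$. Moreover,
$$\sigma\preceq(\delta g+(1-\delta)\sigma)\sigma\preceq\delta g+(1-\delta)\sigma^2.$$
Mixing both sides with $g$ shows that $\sigma^2\in\mathcal N$. So $\mathcal N$ is closed under mixtures and products.

Comparison of generating functions gives $(\rho^{[p]})^{[q]}=(1-q)\mathbf 1+q\rho^{[r]}$, where $r=p/(1-q+pq)<1$. By (3.2), the loop $(1-q)g+q\rho^{[p]}$ therefore has the sign of $(1-q)g+q\rho^{[r]}g$. This sign is positive, because $\rho^{[r]}g$ has the sign of $r\rho+(1-r)g$. So $\mathcal N$ is closed under geometric powers.

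If $b$ is a floor, $\mathcal N$ contains all loops at $o$. Suppose that a closed path with output $w\succeq g$ returns $n$ times to its initial state. The output of the source up to the $n$th return has the form $\delta w+(1-\delta)\rho$ with $\delta>0$, so it is $\succ\mathbf 1$. □

An interior threshold produces a numerical utility.

**Lemma 3** *Suppose that $0<p^*<1$. There is a monotone function $U$ from the loops at $o$ to $[-\infty,\infty]$ with $-\infty<U(b)<U(\mathbf 1)=0<U(g)<\infty$. It is affine on every mixture that does not involve both infinities. There is also a real $\gamma$ such that, whenever $U(\mu)$ and $U(\nu)$ are finite,*
$$U(\mu\nu)=U(\mu)+U(\nu)+\gamma U(\mu)U(\nu),\qquad 1+\gamma U(\mu)\ge0.\tag{3.4}$$

*Proof*: Extend $\operatorname{sgn}$ to nonnegative linear combinations by normalizing them. Give $xg+yb$ the *value* $t=x(1-p^*)-yp^*$. When $t\neq0$, the sign of $xg+yb$ is that of $t$.

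Fix $\mu$. Suppose that $\mu+xg+yb$ has sign $\ge0$ and $\mu+x'g+y'b$ has sign $\le0$, where the added terms have values $t<t'$. Choose $X>x,x'$ and $Y>y,y'$ so that $Xg+Yb$ has value in $(t,t')$. Then $\mu+Xg+Yb$ is the first combination plus a positive one, and also the second plus a negative one. This contradicts (3.3).

Hence there is a unique $U(\mu)\in[-\infty,\infty]$ such that $\mu+xg+yb$ has the sign of $U(\mu)+t$ whenever the latter is nonzero. Clearly $U(g)=1-p^*$, $U(b)=-p^*$ and $U(\mathbf 1)=0$. Monotonicity follows from Lemma 1(b).

If $pU(\mu)+(1-p)U(\nu)+t>0$, write $t=pt_1+(1-p)t_2$ with $U(\mu)+t_1>0$ and $U(\nu)+t_2>0$. Mixing the two corresponding positive combinations gives $U(p\mu+(1-p)\nu)+t\ge0$. This and its dual prove affinity.

Call $\mu$ *finite* if $U(\mu)$ is finite, and let $\mu,\nu$ be finite. To prove $U(\mu\nu)<\infty$ we may assume that $\mu,\nu\succeq\mathbf 1$. Choose $\delta>0$ with $\delta\nu+(1-\delta)b\prec\mathbf 1$. Then
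$$\delta\mu\nu+(1-\delta)b\preceq\mu(\delta\nu+(1-\delta)b)\preceq\mu,$$
so $U(\mu\nu)<\infty$. Dually, $U(\mu\nu)>-\infty$.

For a fixed finite $\mu$, the function $\nu\mapsto U(\mu\nu)-U(\mu)$ is affine on the convex set of finite loops. It is nonnegative where $U>0$ and nonpositive where $U<0$. Mixing with $g$ and $b$ shows that it vanishes where $U=0$, and then that it equals $\lambda(\mu)U(\nu)$ for some $\lambda(\mu)\ge0$. Likewise $U(\mu g)-U(g)=\lambda'U(\mu)$ for a constant $\lambda'$. Comparing the two expressions for $U(\mu g)$ gives $\lambda(\mu)=1+\gamma U(\mu)$, where $\gamma=(\lambda'-1)/U(g)$. □

Passing to the complement of $W$ exchanges $g$ and $b$ and changes the signs of $U$ and $\gamma$.

We next extend the utility to lotteries with other endpoints. Assume the following.

> **(H)** The loops $g,b$ are closed walks at $o$ with $0<p^*<1$ and $\gamma\ge0$. The walk $b$ is a floor, and every closed walk at $o$ is $\preceq$ a power of $g$. For each vertex $v$ of a set $B\ni o$ there are walks $x_v$ from $o$ to $v$ and $y_v$ from $v$ to $o$ with $x_vy_v\succeq\mathbf 1$, and $x_o=y_o=\mathbf 1$.

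Put $h=1+\gamma U$ if $\gamma>0$, and $h=e^U$ if $\gamma=0$. By (3.4), $h$ is multiplicative on finite loops. For a lottery $\mu$ from $v\in B$ to $v'\in B$ define
$$\langle\mu\rangle=h(x_v\mu y_{v'})/h(x_{v'}y_{v'}).$$
This is monotone in $\mu$, and $\langle\mathbf 1\rangle=1$. By Lemma 1(a), $\langle\mu\rangle<\langle\nu\rangle$ implies $\mu\prec\nu$. Call a lottery *bounded* if it is $\preceq$ some walk. Products and mixtures of bounded lotteries are bounded.

**Lemma 4** *Under (H), the following hold for lotteries with endpoints in $B$.*

*(a) If $\gamma>0$, then $\langle\cdot\rangle$ is affine with values in $[0,\infty]$. If $\gamma=0$, then $\log\langle\cdot\rangle$ is affine with values in $(-\infty,\infty]$. In both cases $\langle\mu\rangle<\infty$ exactly when $\mu$ is bounded.*

*(b) $\langle\mu\nu\rangle=\langle\mu\rangle\langle\nu\rangle$ for bounded $\mu,\nu$.*

*(c) Let $\mu$ be a bounded loop. If $\gamma=0$, then $\log\langle\mu^{[p]}\rangle=\frac p{1-p}\log\langle\mu\rangle$. If $\gamma>0$ and $p\langle\mu\rangle<1$, then $\langle\mu^{[p]}\rangle=\frac{1-p}{1-p\langle\mu\rangle}$.*

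*Proof*: (a) Let $\mu\preceq\mathbf 1$ be a finite loop at $o$, and let $p<1$. For large $n$ we have $pU(\mu b^n)>U(b^n)$. When $\gamma=0$ this follows from additivity. When $\gamma>0$ it follows from $U(\mu b^n)\ge-1/\gamma$ and $U(b^n)\to-1/\gamma$. The dual of Lemma 1(d) now gives $\mu^{[p]}\succeq b^n$.

Thus all loops built from $b$ and $\mathbf 1$ are finite. Since $b$ is a floor, $U>-\infty$ everywhere, which proves the first two assertions. The third holds because walks have finite values and $\langle y_vg^nx_{v'}\rangle\to\infty$.

(b) Let $X,X'$ be bounded lotteries from $o$ to a vertex, and let $Z,Z'$ be bounded lotteries from that vertex to $o$. We claim that
$$h(XZ)h(X'Z')=h(XZ')h(X'Z).\tag{3.5}$$
By symmetry it suffices to rule out that the left side is larger. The function $h$ takes every positive value on mixtures of powers of $g$ and $b$. If the left side were larger, we could therefore choose a finite loop $\sigma$ with
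$$h(\sigma)h(XZ)>h(X'Z),\qquad h(\sigma)h(XZ')<h(X'Z').$$
Then $\sigma X$ and $X'$ would be incomparable, contrary to Lemma 1. For $\mu$ from $v$ to $v'$ and $\nu$ from $v'$ to $v''$, apply (3.5) to $X=x_v\mu$, $Z=\nu y_{v''}$, $X'=x_{v'}$ and $Z'=y_{v'}$.

(c) By (a) and (b), the hypothesis of Lemma 1(d) holds for $\eta=y_vg^nx_v$ with $n$ large. So $\mu^{[p]}$ is bounded. The formulas follow from $\mu^{[p]}=(1-p)\mathbf 1+p\mu\mu^{[p]}$. □

**Lemma 5** *Assume (H), with $B$ the set of all vertices. On every $G$-source, $W$ obeys $\mathrm{Av}_\theta$ with $\theta(c)=\log\langle c\rangle$ if $\gamma=0$, and obeys $\mathrm{Ex}_\chi$ with $\chi(c)=\langle c\rangle$ if $\gamma>0$.*

*Proof*: Let $\gamma=0$. By Lemma 4 and induction on the construction of $\mu$, the number $\log\langle\mu\rangle$ is the expected sum of $\theta$ under $\mu$. For the loop between successive visits to a state, this is $\mathrm{Av}_\theta$ times the mean return time, as required.

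Let $\gamma>0$. Define the *weight* of a path as its probability times the product of $\chi$ over its outputs. Let $F_s(z)$ be the generating function, by length, of the weights of the first-return paths at $s$. Then $\sum_nQ^n(s,s)z^n=\sum_jF_s(z)^j$.

Suppose that $\mathrm{Ex}_\chi>0$. The series diverges for some $s$ and some $z<1$, so $F_s(1)>1$. Choose finitely many first-return paths of total weight greater than 1, and split them off from the return loop $\mu$. The remainder has nonnegative value. Hence $\langle\mu\rangle>1$, and the source wins.

Suppose that $\mathrm{Ex}_\chi<0$, so that $F_s(1)<1$ for all $s$. Eliminate all states but one. We claim that each transition $(p,\mu)$ remains bounded, with $p\langle\mu\rangle$ equal to the total weight of the paths it represents. Indeed, the self-transitions at a state represent first-return paths, so their total weight is less than 1. Lemma 4(b) and (c) then carry the claim through (3.1). The final loop has $\langle\mu\rangle<1$, and the source loses. □

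Our last lemma shows that ties are exceptional.

**Lemma 6** *Fix the transitions of a source and let their positive probabilities vary. If some closed path has positive $\theta$-sum, then $\mathrm{Av}_\theta\ne0$ for Lebesgue almost all choices. If some closed path has $\chi$-product greater than 1, the same holds for $\mathrm{Ex}_\chi$.*

*Proof*: We may take the closed path to be a simple cycle. The score is positive when the probabilities along it are close enough to 1. Since $\mathrm{Av}_\theta$ is a rational function, the first assertion follows.

The Perron root of each irreducible diagonal block of $Q$ is analytic in the probabilities, so it suffices to show that it is not identically 1. If some transition from the block leaves it or has $\chi=0$, moving probability proportionally to that transition strictly lowers a positive root. Otherwise the block is the whole source, and the cycle gives a root greater than 1. □

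## 4. Basic Results

We first solve Problem 1, where $G$ has one vertex, and then pass to general graphs.

**Theorem 1** *Let $W$ be a target event over a finite alphabet that is positional, or merely has property (P). Exactly one of the following holds.*

*(i) All full sources have the same verdict. In this case there is a letter such that every source able to emit arbitrarily long runs of it has that verdict. Moreover, for some $\theta\ne0$ and one choice of sign, $W$ obeys $\pm\mathrm{Cy}_\theta$ on all sources.*

*(ii) On all sources, $W$ obeys one of the scores $\mathrm{Av}_\theta$, $\mathrm{Ex}_\chi$, $-\mathrm{Ex}_\chi$, where $\theta$ or $\chi-1$ takes both signs. This score is unique, except that $\theta$ may be multiplied by a positive constant.*

*Proof*: Let $g$ be a greatest letter and $b$ a least letter. By Lemma 1(b), replacing every letter by $b$ lowers a lottery, and replacing every letter by $g$ raises it. If $g$ and $b$ have the same sign, all sources have the same verdict, and (i) holds with $\theta\equiv1$. Otherwise $g\succ\mathbf 1\succ b$, where $b$ is a floor and $g$ is a ceiling.

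*Interior threshold.* Suppose that $0<p^*<1$. Lemma 5, applied to $W$ or to its complement, gives a score as in (ii). Such a score takes both signs on full sources with independent letters, so (i) and (ii) exclude each other.

To prove uniqueness, let $f(w)$ be the $\theta$-sum of a word $w$, or $\pm(\prod_i\chi(w_i)-1)$, according to the score. Then $f(cc)=2f(c)+\varepsilon f(c)^2$, where $\varepsilon=0,1,-1$ for the three kinds of score. On a source of independent, identically distributed words of a fixed length, the score has the sign of the mean of $f$.

A second score, with data $f',\varepsilon'$, must therefore satisfy $f'=\kappa_nf$ on words of length $n=1,2$, with $\kappa_n>0$. This gives
$$\kappa_1\big(2+\varepsilon'\kappa_1f(c)\big)=\kappa_2\big(2+\varepsilon f(c)\big)$$
for a positive and a negative value of $f(c)$. Hence $\kappa_1=\kappa_2$ and $\varepsilon'\kappa_1=\varepsilon$, which is the asserted uniqueness.

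*Extreme threshold.* By duality we may assume that $p^*=0$. A source with arbitrarily long runs of $g$ has a closed path with output $g^m$, so it wins by Lemma 2. It remains to find $\theta\ne0$, extended additively to words, such that

1. $\theta(w)<0$ implies $w\prec\mathbf 1$;
2. $\theta(w)>0$ implies that a power of a rotation of $w$ is $\succeq g$.

Given such a $\theta$, a source with $\mathrm{Cy}_\theta>0$ wins by Lemma 2. A source with $\mathrm{Cy}_\theta<0$ loses by (P), applied to the deterministic MDP in which the controller chooses its transitions.

If $g^nb\prec\mathbf 1$ for all $n$, let $\theta$ be minus the indicator of $b$. A word containing $b$ is $\preceq g^ibg^j\prec\mathbf 1$ for some $i,j$.

If $gb^n\succ\mathbf 1$ for all $n$, let $\theta$ be the indicator of $g$. A word containing $g$ has a rotation $gy$, and $(gy)^2=g(ygy)\succeq g$.

In the remaining case, $g^mb\succ\mathbf 1\succ gb^m$ for some $m$. Nesting these words gives $g^{mn}b^n\succeq\mathbf 1\succeq g^nb^{mn}$ for all $n$. The powers of $g$ increase strictly. For if $g^{j+1}\preceq g^j$, then all powers are $\preceq g^j$, and $n=mj+1$ yields $\mathbf 1\preceq g^{mn}b^n\preceq g^jb^n\preceq b$.

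For a word $w\succeq\mathbf 1$, let $\ell(w)=\max\{j:g^j\preceq w\}$, which is at most the length of $w$. Then
$$0\le\ell(ww')-\ell(w)-\ell(w')\le2.$$
Thus $\theta(w)=\lim_n\ell(w^n)/n$ exists, is monotone, and has $\theta(g)=1$. By repeatedly exchanging adjacent factors, we see that $(ww')^n$ lies between $w^nw'^n$ and $w'^nw^n$. So $\theta$ is additive on words $\succeq\mathbf 1$.

For an arbitrary word $w$ and large $j$, both $g^jw$ and $wg^j$ are $\succeq\mathbf 1$. Define
$$\theta(w)=\theta(g^jw)-j=\theta(wg^j)-j.$$
The two expressions agree, as is seen by evaluating $\theta(g^jwg^j)$, and they do not depend on $j$. This extension is monotone, and evaluating $\theta(g^jww'g^j)$ shows that it is additive. Properties 1 and 2 follow. □

In case (i) an event may still depend on the probabilities when the source is not full. The next theorem shows that no new kind of dependence arises there.

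**Theorem 2** *Let $W$ be a target event with property (P) for $G$-MDPs. Either all full $G$-sources have the same verdict, or $W$ obeys a single score $\mathrm{Av}_\theta$, $\mathrm{Ex}_\chi$ or $-\mathrm{Ex}_\chi$ on all of them. In the latter case $G$ has a closed walk with positive $\theta$-sum, respectively with $\chi$-product greater than 1.*

*Proof*: Passing to the complement if necessary, assume that some closed walk through all vertices is $\prec\mathbf 1$. Put two vertices in the same *block* if they are equal or lie on a common closed walk $\succ\mathbf 1$. This is an equivalence relation by (3.2) and (3.3). Every closed walk that meets two blocks is $\prec\mathbf 1$.

Fix a vertex $o$. Cutting the negative walk at $o$ and $v$ gives connecting walks $x_v^-,y_v^-$ with $y_v^-x_v^-\preceq\mathbf 1$. We take them empty for $v=o$. Let $b_o$ be the least of the closed walks $x_v^-cy_{v'}^-$, where $c$ ranges over the edges and leads from $v$ to $v'$.

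Replacing each edge $c$ by $cy_{v'}^-x_{v'}^-$ lowers any loop at $o$ and turns it into a loop built from these closed walks. Hence $b_o\prec\mathbf 1$ is a floor, and every closed walk at $o$ is $\succeq$ a power of $b_o$.

For $v$ in the block of $o$, choose connecting walks with $x_vy_v\succeq\mathbf 1$, again empty for $v=o$. Let $g_o$ be the greatest among $\mathbf 1$ and the walks $x_vcy_{v'}$ with $c$ inside the block. The same insertion shows that every closed walk at $o$ inside the block is $\preceq$ a power of $g_o$. The other closed walks are $\prec\mathbf 1$. If there is only one block, $g_o$ is a ceiling.

For every closed walk $w$, a full source has a closed path whose output is a positive power of $w$. So if some pair $(g_o,b_o)$ has threshold 0, all full sources win by Lemma 2. If there is one block, threshold 1 is handled dually, and an interior threshold is handled by Lemma 5 for $W$ or its complement. We may therefore assume that there are several blocks and that no threshold is 0.

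Call a block *live* if it contains a vertex $o$ with an interior threshold, and fix such an $o$. Let $d$ be a closed walk at $o$ that leaves the block. Then $U(d)$ is finite and $U(g_o^nd)\le0$ for all $n$. By (3.4), this forces $\gamma>0$ and $h(d)=0$. Thus (H) holds for the block, and $\langle w\rangle=0$ for every walk $w$ between two of its vertices that leaves it.

Put $\chi(c)=\langle c\rangle$ for edges inside live blocks, and $\chi(c)=0$ for all other edges. If $\mathrm{Ex}_\chi(M)>0$, then $M$ wins exactly as in Lemma 5, because paths of positive weight stay over one live block.

Now let $M$ be full, with $\mathrm{Ex}_\chi(M)<0$. Consider a state $s$ over a vertex $v$ whose block is not live. The threshold at $v$ is 1, so the dual of Lemma 2 gives
$$\delta b_v+(1-\delta)\rho\prec\mathbf 1\quad\text{for all }\delta\in(0,1]\text{ and all bounded loops }\rho\text{ at }v.\tag{4.1}$$
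There is a closed path at $s$ with output $\preceq b_v$. To find one, travel from $s$ to a closed path emitting a power of $b_v$, traverse it, and return, passing over another block on both journeys. By repeating these paths, we can give them a common length $N$ for all such $s$.

Observe $M$ every $N$ steps and restrict to a recurrent class. The transitions are now the $N$-step paths, labelled by their outputs. Eliminate all states but one, keeping parallel transitions separate until they are mixed into a self-transition. Two properties are preserved:

1. every label is bounded;
2. for a transition $(p,\mu)$ with both ends over the same live block, $p\langle\mu\rangle$ is the total weight of the paths it represents.

Both hold initially. At a state over a live block, the self-transitions have total weight less than 1, so Lemma 4(c) bounds the geometric power. At any other state, the self-transitions include the chosen closed path. Their mixture is then $\prec\mathbf 1$ by (4.1), and its geometric power is $\preceq\mathbf 1$. This preserves property 1.

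For property 2, use Lemma 4 when the eliminated state lies over the same block as the two ends. Otherwise the new label is bounded by a walk that leaves the block, and both quantities are zero.

The loop at the last state is $\prec\mathbf 1$, by property 2 or by (4.1). So $M$ loses.

If no block is live, then $\chi\equiv0$ and all full sources lose. Otherwise the walk $g_o$ of a live block has $\chi$-product greater than 1. □

**Corollary 1** *Let $W$ be positional. Fix the transitions of any source and let their positive probabilities vary. Either the verdict is constant, or, outside a Lebesgue null set, it is given by the sign of one score $\mathrm{Av}_\theta$ or $\pm\mathrm{Ex}_\chi$ with weights on the transitions.*

*Proof*: Let $G$ be the graph of these transitions, and pull $W$ back to streams of edges. Apply Theorem 2 and Lemma 6. □

**Corollary 2** *Let $W$ be a target event, and fix a deterministic finite automaton that reads the outputs. Suppose that in every MDP both extremes of $P_\pi(W)$ are attained by policies whose action is a function of the current state and the automaton state. Let $G$ be a reachable, closed, strongly connected component of the automaton.*

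*Then either all full sources have the same verdict, or there is a score $\mathrm{Av}_\theta$ or $\pm\mathrm{Ex}_\chi$, with weights on the transitions of $G$, that decides them up to ties. The score is evaluated on any recurrent class of the product of the source with $G$.*

*Proof*: Precede a $G$-MDP by a deterministic path that drives the automaton to the vertex under the initial state. From then on the automaton state is a function of the current state. So (P) holds for $G$-MDPs.

Given a walk in $G$, there is a word that traverses it from whichever vertex the word is read: treat the starting vertices one after another. Consequently each recurrent class of the product of a full source with $G$ is a full $G$-source. Theorem 2 now applies. □

We turn to Problem 3.

**Theorem 3** *For each score $T=\mathrm{Av}_\theta,\mathrm{Ex}_\chi,\mathrm{Cy}_\theta$ there is a shift-invariant Borel function $\widehat T$ of the output stream that equals $T(M)$ almost surely on every source $M$. For every real $k$, the events $\{\widehat T\ge k\}$ and $\{\widehat T>k\}$, and their complements, are positional. Thus every score in Theorem 1 occurs.*

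*Proof*: For a stream $Y_1,Y_2,\ldots$ put
$$e_m=\limsup_{N\to\infty}\frac1N\sum_{n=1}^N\chi(Y_{n+1})\cdots\chi(Y_{n+m}),$$
and define
$$\widehat{\mathrm{Av}}_\theta=\liminf_N\frac1N\sum_{n=1}^N\theta(Y_n),\qquad \widehat{\mathrm{Ex}}_\chi=\limsup_m\frac{\log e_m}m,\qquad \widehat{\mathrm{Cy}}_\theta=\limsup_{j\to\infty}\frac{\widehat{\mathrm{Ex}}_{\exp(j\theta)}}j.$$

We use three standard facts about finite MDPs [4, 12, 17]. Under any policy, the state-action pairs used infinitely often almost surely form a closed communicating sub-MDP $I$. Every stationary state-action distribution is a mixture of those of pure classes. The maximal probability of reaching a set is attained by a pure policy.

We claim that, under any policy, almost surely
$$\min_{M\subseteq I}T(M)\le\widehat T\le\max_{M\subseteq I}T(M),\tag{4.2}$$
where $M$ ranges over pure classes.

Take a limit $\Pi$, along a subsequence, of the empirical frequencies of all finite blocks of states, actions and outputs. By the strong law for bounded martingale differences, almost surely every such $\Pi$ respects the transition law after each finite history. So $\Pi$ is a stationary law generated by some initial distribution and some policy of $I$. For $\mathrm{Av}_\theta$, (4.2) now follows from the second standard fact.

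Consider $\mathrm{Ex}_\chi$, and write $Q_f$ for the matrix (2.1) of a pure policy $f$ of $I$. Let $\lambda$ exceed the spectral radii of all pure classes in $I$. Then it exceeds that of every $Q_f$. Indeed, a positive radius is attained on an irreducible diagonal block, and redirecting all other states toward this block places it inside a pure class.

Choose $f$ to maximize the sum of the entries of $z=\sum_{m\ge0}\lambda^{-m}Q_f^m1$. Then $1+\lambda^{-1}Q_{f'}z\le z$ for every pure $f'$, since otherwise changing one action would increase $z$. Hence, under any policy of $I$, the expected product of $m$ successive values of $\chi$ is at most $\lambda^m\max z$. Each $e_m$ is such an expectation under some $\Pi$, so $\widehat{\mathrm{Ex}}_\chi\le\log\lambda$.

Next let $\lambda>0$ be smaller than the radii of all pure classes in $I$, and fix one $\Pi$. The pairs of positive $\Pi$-probability form a closed sub-MDP. Let $z(s)\in[1,\infty]$ be the infimum, over its policies started at $s$, of
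$$\sum_{m\ge0}\lambda^{-m}E\big[\chi(Y_1)\cdots\chi(Y_m)\big].$$
Conditioning on the first step, with $0\cdot\infty=0$, gives $z\ge1+\lambda^{-1}Q_fz$ for some pure $f$. Thus $z\ge\sum_m\lambda^{-m}Q_f^m1$, which is infinite at some state of a recurrent class of $f$. That state has positive $\Pi$-probability. So $\sum_m\lambda^{-m}e_m=\infty$, and $\widehat{\mathrm{Ex}}_\chi\ge\log\lambda$.

This proves (4.2) for $\mathrm{Ex}_\chi$. It follows for $\mathrm{Cy}_\theta$ because $\mathrm{Ex}_{\exp(j\theta)}(M)/j\to\mathrm{Cy}_\theta(M)$ for each of the finitely many pure classes. Applied to a source, (4.2) gives $\widehat T=T(M)$.

Let $W$ be one of the events in the statement. By (4.2), almost every path in $W$ visits a winning pure class. So $P_\pi(W)$ is at most the maximal probability of reaching the union of these classes.

Outside this union, use a pure policy that attains the maximum. Inside it, number the winning classes and use the action of the first class containing the current state. The index of this class never increases, so the process eventually follows a single winning class. This pure policy attains the bound. The same argument for the complement of $W$ gives a pure minimizer. □

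We can now single out the criterion of [5].

**Corollary 3** *Let $W$ be positional, with different verdicts on two full sources. Suppose that membership in $W$ is unchanged when every output is repeated twice. Then there is a reward function $\theta$, taking both signs, such that $W$ agrees almost surely with $\{R\ge0\}$ on every source of nonzero average reward.*

*Proof*: Theorem 1(ii) applies. Suppose that the score is $\pm\mathrm{Ex}_\chi$. By strict convexity, some law on two letters has $E\chi<1<E\chi^2$. Independent letters with this law, and the same letters doubled, then have opposite verdicts. So the score is $\mathrm{Av}_\theta$. □

For a source with real outputs, write $\iota(c)=c$. Put $K_0=\mathrm{Av}_\iota$, $K_{\pm\infty}=\pm\mathrm{Cy}_{\pm\iota}$, and $K_\gamma=\gamma^{-1}\mathrm{Ex}_{\exp(\gamma\iota)}$ for the other values of $\gamma$.

**Corollary 4** *Let $F$ be a real shift-invariant function of finitely valued real streams, Borel over each finite alphabet. Suppose that $F$ is the average on periodic streams, that adding a constant to all rewards adds it to $F$, and that $\{F\ge0\}$ is positional over every finite alphabet. Then there is a unique $\gamma\in[-\infty,\infty]$ such that $F=K_\gamma(M)$ almost surely on every source $M$. Every $\gamma$ occurs.*

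*Proof*: Apply Theorem 1 to $\{F\ge0\}$ over an alphabet containing $\pm1$. A periodic source wins exactly when its rewards have nonnegative sum over a period. Hence $\chi$, if present, cannot vanish. Also, the signed weights $\pm\theta$ or $\pm\log\chi$ never give a word the opposite sign to its reward sum, so they are a positive multiple of $\iota$. Thus the event obeys some $K_\gamma$.

For independent outputs $\pm1$, the threshold probability of $+1$ for $K_\gamma$ is $1/(1+e^\gamma)$. So $\gamma$ is unique and does not depend on the alphabet. Subtracting $k$ from all outputs shows that $F\ge k$ almost surely when $k<K_\gamma(M)$, and $F<k$ almost surely when $k>K_\gamma(M)$. The functions constructed in Theorem 3 realize every $\gamma$. □

**Remark 2** When $\chi-1$ takes both signs, the positional event $\{\widehat{\mathrm{Ex}}_\chi\ge0\}$ responds to risk inside a single recurrent class, which $\{R\ge k\}$ cannot do. It also lies outside the submixing theory of [7, 8], even after changes that are null on every source. Indeed, the proof of Corollary 3 gives a losing source whose stream wins when interleaved with itself.

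**Remark 3** Both main restrictions of Theorem 1 are needed. The score cannot determine ties, since $\{\widehat T\ge0\}$ and $\{\widehat T>0\}$ are both positional. Nor do pure maximizers alone suffice. The proof of Theorem 3 supplies them for the union of two events $\{\widehat{\mathrm{Av}}_\theta\ge0\}$, and the independent-letter laws that win such a union need not form a half-space.
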